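# K+1 Measurements per Sensor with Shared Gaussian Sensing Matrices: Exact Error Decay and a Threshold at 2 ln N Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study recovery of the common support of $K$-sparse signals in $\mathbb R^N$ from $S$ sensors, each taking $M$ noisy Gaussian measurements. The signals are fixed independently of the matrices, and their non-zero entries are bounded below in modulus but are otherwise arbitrary. Park, Jang and Lee showed that $M=K+1$ suffices as $S\to\infty$ when the matrices are independent, and asked about identical matrices. We show that $K+1$ suffices under any dependence between the matrices, and we determine the cost of sharing them. Suppose that $L$ independent matrices serve equal groups of sensors. With all other parameters fixed and $M>K$, the minimax failure probability has exact order $S^{-L(M-K)/2}$. For large $N$ we give upper and lower bounds on the logarithm of the required number of sensors. For $M=K+1$, $K=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$, fixed signal-to-noise ratio and $L/\ln N\to c$, the bounds give a sharp threshold. Polynomially many sensors suffice if $c>2$, whereas the required number is $\exp(N^{\min(\alpha,\,1-c/2)+o(1)})$ if $c<2$.**

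Keywords–Multiple Sensor System, Compressive Sensing, Support Recovery, Shared Sensing Matrices, Per-Sensor Measurements

## I. INTRODUCTION

In a multiple sensor system (MSS), many sensors compress sparse signals with a common support, and a central unit estimates that support. Park, Jang and Lee [1] proved that $K+1$ per-sensor measurements suffice as the number of sensors grows, under an upper bound on the noise variance. Park, Yu and Lee [2] removed that bound. Both results give every sensor its own independent sensing matrix.

Independence is costly, because every sensor must be configured differently and the central unit must know every matrix. For a single shared matrix, the guarantee of Tang and Nehorai [3] assumes $2K$ measurements. Whether the limit in that case is $K$ or $2K$ is left open in [1]. We ask more generally how many different matrices an MSS needs.

The answer has two parts. If sensors are unlimited, one matrix is enough, and we find the exact order of the failure probability for each fixed number of matrices. If the number of sensors must be polynomial in $N$, and $K$ is a fixed power of $N$, then the threshold for $K+1$ measurements is $2\ln N$ matrices. These statements concern the worst case over signals with no upper bound on their amplitudes.

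The main work is a new decoder. The decoders of [1], [2] look only at the distance from the data to a candidate subspace. Ours also checks whether the fitted coefficients have a plausible size. This extracts information that the converse of Reeves and Gastpar [4] allows for, but that their achievability bound does not attain.

Section II gives the model. Section III defines the decoder and bounds its failure events. Section IV contains the theorems and compares them with earlier work, and Section V concludes.

## II. SYSTEM MODEL

Let $1\le K<N$. The signals $x_1,\dots,x_S\in\mathbb R^N$ have a common support $I$ of size $K$. Sensor $s$ reports
$$r_s=F_sx_s+w_s\in\mathbb R^M. \tag{1}$$
Each $F_s$ is a standard Gaussian matrix, meaning that its entries are i.i.d. $\mathcal N(0,1)$. The noise vectors are independent of each other and of the matrices. The noise variance is known, and we rescale so that $w_s\sim\mathcal N(0,\mathrm{Id})$.

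The signals are deterministic and satisfy
$$x_s(i)^2\ge\gamma\qquad\text{for all } s \text{ and all } i\in I. \tag{2}$$
Here $\gamma>0$ is the minimum signal-to-noise ratio. The signals may all be equal, and their dynamic range is unrestricted. We write $d=M-K$.

In the *$L$-matrix system*, $S=Ln$ sensors form $L$ groups of size $n$. Group $g$ uses the matrix $F_g$, and $F_1,\dots,F_L$ are independent. Collecting the vectors of a group as columns gives
$$R_g=F_gX_g+W_g .$$
The model of [1], [2] is $n=1$, and a single shared matrix is $L=1$.

A decoder knows the matrices, $K$ and $\gamma$, and may be randomized. As in [1], its failure probability is taken over the matrices and the noise. Let $p^*$ be the infimum over decoders of the supremum of this probability over all supports and all signals satisfying (2). Let $S^*(\varepsilon)$ be the least $S=Ln$ with $p^*\le\varepsilon$.

Our bounds involve
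$$\Phi(b)=\max_{\ell\in\{0,\dots,K\}}\ \ell\Big(2\ln\frac N\ell-b\Big),\qquad \Lambda=NL\max(\gamma,1/\gamma), \tag{3}$$
where the term $\ell=0$ is zero. Thus $\Phi$ is non-negative and non-increasing. We write $F_{g,A}$ for the columns of $F_g$ indexed by $A$, and $V^+$ for the pseudo-inverse of $V$. Norms are Euclidean or spectral.

## III. DECODER AND EVENTS

We first collect some standard facts. Let $V$ be a standard Gaussian $m\times k$ matrix with $m=k+d$ and $d\ge1$.

**(F1)** The column space of $V$ is uniformly distributed and independent of $\sigma_{\min}(V)$. For fixed $u\ne0$, the ratio $\|VV^+u\|^2/\|V^+u\|^2$ is $\chi^2_{d+1}$ and is independent of the column space. For an independent standard Gaussian vector $h$, the vector $V^+h$ has the law of $\xi/\chi_{d+1}$, with $\xi\sim\mathcal N(0,\mathrm{Id}_k)$ independent of the denominator. These statements follow from the polar decomposition of $V$ and the fact that $\|v\|^2/v^T(V^TV)^{-1}v\sim\chi^2_{d+1}$ for fixed $v\neq0$ [12, Sec. 3.2].

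**(F2)** For a fixed unit vector $e$,
$$\Pr\{\operatorname{dist}(e,\operatorname{span}V)\le t\}\le(3t\sqrt m)^d,\qquad \Pr\{\sigma_{\min}(V)^2\le t\}\le k(kt)^{(d+1)/2}.$$
Both use $\Pr\{\chi_j^2\le t\}\le t^{j/2}$. For the first, the squared distance is a beta ratio $\chi_d^2/\chi_m^2$. It is independent of its denominator, which is at most $2m$ with probability at least $1/2$. For the second, use $\sigma_{\min}^{-2}\le\operatorname{tr}(V^TV)^{-1}$.

**(F3)** Each of $\Pr\{\chi_j^2\le j-2\sqrt{ju}\}$ and $\Pr\{\chi_j^2\ge2j+3u\}$ is at most $e^{-u}$ [13]. Each of $\Pr\{\|V\|>\sqrt m+\sqrt k+t\}$ and $\Pr\{\sigma_{\min}(V)<\sqrt m-\sqrt k-t\}$ is at most $e^{-t^2/2}$ [14].

**(F4)** If $e$ is a unit eigenvector of a matrix $H_1$ with eigenvalue $\nu>0$, then $\operatorname{dist}(e,\operatorname{range}H_2)\le\|H_1-H_2\|/\nu$. Indeed, $\nu e=H_2e+(H_1-H_2)e$.

For the $L$-matrix system, put
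$$P_g=X_gX_g^T/n,\qquad \Sigma_g=\mathrm{Id}+F_gP_gF_g^T,\qquad \hat\Sigma_g=R_gR_g^T/n .$$
The matrix $P_g$ is supported on $I\times I$, and its diagonal entries there are at least $\gamma$.

**Lemma 1:** Let $n>M>K$. There is a random variable $\zeta>0$, independent of the sensing matrices, such that
$$(1-\zeta)\Sigma_g\preceq\hat\Sigma_g\preceq(1+\zeta)\Sigma_g\quad\text{for all }g .$$
For $0\le t\le\sqrt n-\sqrt M$, it satisfies $\Pr\{\zeta>7(\sqrt M+t)/\sqrt n\}\le3Le^{-t^2/2}$.

*Proof:* Write the non-zero rows of $X_g$ as $\sqrt n\,P_{g,II}^{1/2}O_g$, where $O_g$ is a deterministic $K\times n$ matrix with orthonormal rows. Both $\Sigma_g^{-1/2}$ and $\Sigma_g^{-1/2}F_{g,I}P_{g,II}^{1/2}$ have norm at most one. Expanding $\hat\Sigma_g-\Sigma_g$ therefore shows that we may take
$$\zeta=\max_g\Big(2\|W_gO_g^T\|/\sqrt n+\|W_gW_g^T/n-\mathrm{Id}\|\Big).$$
Let $u=(\sqrt M+t)/\sqrt n\le1$. By (F3), the two terms for a given $g$ are at most $4u$ and $2u+u^2$, except with probability $3e^{-t^2/2}$. ∎

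From here through Proposition 1, assume that $K<M\le N$ and that $N$ is large. Every $o(1)$ tends to zero as $N\to\infty$, uniformly in the other parameters and in the signals. Set
$$\lambda=\ln N,\qquad q=\lceil\log_2\lambda\rceil,\qquad a=L-q-1-2\sqrt{10L\ln\lambda},\qquad a_0=a-3-18\ln\lambda,$$
$$\kappa=\Lambda^{-16},\qquad\delta=\Lambda^{-2},\qquad\theta=\Lambda^{-5}e^{-\Phi(a_0)/(2Ld)},$$
and suppose that
$$n\ge\Lambda^{40}e^{\Phi(a_0)/(Ld)}. \tag{4}$$

The decoder first condenses each group into one nearly noiseless measurement vector. A *candidate* is any $K$-subset of $\{1,\dots,N\}$.

**Definition 1 (probes):** The decoder draws independent vectors $y_g\sim\mathcal N(0,\hat\Sigma_g-(1-\kappa)\mathrm{Id})$. It declares failure if one of these covariances is not positive definite. For a candidate $A$, let $\hat z_g^A=F_{g,A}^+y_g$, with coordinates indexed by $A$.

**Definition 2 (angle and gain):** Let $A\ne B$ be candidates and let $\ell=|A\setminus B|$. Choose, as a function of $F_{g,A\cap B}$, an $(\ell+d)\times M$ matrix $Q$ with orthonormal rows and $QF_{g,A\cap B}=0$. Let $e$ be a unit top eigenvector of $Q\hat\Sigma_gQ^T$, and let $v$ be the restriction of $\hat z_g^A$ to $A\setminus B$. Define
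$$\Theta_g(A,B)=\operatorname{dist}(e,\operatorname{span}QF_{g,A\setminus B}),\qquad Z_g(A,B)=\frac{\|QF_{g,A\setminus B}\,v\|^2}{\|v\|^2}.$$

Eliminating the common columns from the least-squares problem shows that $v=(QF_{g,A\setminus B})^+Qy_g$. The angle $\Theta_g$ is a subspace test after removal of a partial support, an idea related to compressive MUSIC [11].

The gain $Z_g$ is about $\ell+d$ when $A=I$, but only about $d+1$ when $B=I$. However, $I$ would face $\binom K\ell$ different gain tests, too many for our union bound. The next step removes most of them.

**Definition 3 (screening):** For given $\ell$, let $k_0=K$ and
$$k_t=\min\big\{k_{t-1},\lceil\lambda^4\sqrt{\ell k_{t-1}}\,\rceil\big\},\qquad b_t=\lambda\sqrt{\ell k_{t-1}},\qquad 1\le t\le q .$$
Let $T_0(B)=B$, and let $T_t(B)$ consist of the $k_t$ indices $j\in T_{t-1}(B)$ with the smallest $|\hat z_t^B(j)|$. With $\varphi(u)=\max\{-1,\min\{1,u/\lambda^2\}\}$, put
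$$G_t(A,B)=\sum_{j\in A\cap T_{t-1}(B)}\varphi\left(\frac{\hat z_t^A(j)}{\hat z_t^A(j)-\hat z_t^B(j)}\right).$$
The candidate $A$ *survives* if $G_t(A,B)\le b_t$ for all $t\le q$ and all $B$ with $\ell=|A\setminus B|>Ld$. Screening is used only if $a>0$, which ensures $L>q$. If $a\le0$, every candidate survives.

**Definition 4 (decoder):** We say that $A$ *beats* $B$ if both of the following hold, with $\ell=|A\setminus B|$:

1. $\Theta_g(A,B)\le\theta$ for every $g$.
2. If $a>0$ and $\ell>Ld$, then $\sum_{g>q}Z_g(A,B)\ge a\ell$.

The decoder outputs a survivor that beats every other survivor, if there is one.

Once the probes are drawn, failure requires one of three events: $I$ does not survive, $I$ does not beat some survivor, or some wrong survivor beats $I$. We bound them in an *ideal experiment*, where the probes are replaced by
$$y_g=F_gz_g+\sqrt\kappa\,h_g,\qquad z_g\sim\mathcal N(0,P_g),\quad h_g\sim\mathcal N(0,\mathrm{Id}). \tag{5}$$
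The vectors $z_g,h_g$ are independent of each other, of the matrices and of the noise.

**Lemma 2:** Passing to the ideal experiment changes the failure probability by $o(1)$. In that experiment, with probability $1-o(1)$, the following hold for all $g$:
$$\zeta\le\Lambda^{-14}\theta,\qquad\sigma_{\min}(F_{g,I})^2\ge\Lambda^{-3},\qquad \max\{\|\hat z_g^I-z_{g,I}\|,\sqrt\kappa\|h_g\|\}\le\delta\min_{i\in I}|z_g(i)|. \tag{6}$$

*Proof:* The first bound follows from (4) and Lemma 1 with $t=\sqrt\Lambda$. By (F2), the second fails with probability at most $LK^2\Lambda^{-3}$.

Except with probability $LK\Lambda^{-3}\gamma^{-1/2}+LM\Lambda^{-2}=o(1)$, we have $|z_g(i)|\ge\Lambda^{-3}$ and $\|h_g\|\le\Lambda$ for all $g$ and $i\in I$. Since $\hat z_g^I-z_{g,I}=\sqrt\kappa F_{g,I}^+h_g$, the third bound follows.

Given the matrices and the noise, the ideal probe is centered Gaussian with covariance $\Gamma_g=\Sigma_g-(1-\kappa)\mathrm{Id}\succeq\kappa\Sigma_g$. By Lemma 1, the covariance of the actual probe lies between $(1\pm\zeta/\kappa)\Gamma_g$. When $\zeta\le\Lambda^{-19}$, the relative entropy of the actual probe from the ideal one is at most $M(\zeta/\kappa)^2$. By Pinsker's inequality, the total variation distance over all groups is at most $L\sqrt M\zeta/\kappa\le\Lambda^{-2}$. ∎

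Lemmas 3–5 refer to the ideal experiment. For $a>0$ and $\ell>Ld$, define
$$\mathcal D_\ell=\{\Delta\subseteq I:\ |\Delta|=\ell,\ |\Delta\setminus T_q(I)|\le\ell/\lambda\}.$$
This family depends only on $(F_{t,I},y_t)_{t\le q}$.

**Lemma 3:** Let $a>0$. Then $|\mathcal D_\ell|\le\lambda^{9\ell}$. With probability $1-o(1)$, the set $I$ survives, and every survivor $J$ with $|I\setminus J|=\ell>Ld$ has $I\setminus J\in\mathcal D_\ell$.

*Proof:* *Counting.* With $\bar k=4\lambda^8\ell$ we have $k_t/\bar k\le\sqrt{k_{t-1}/\bar k}$. Hence $k_q\le\bar kN^{2^{-q}}\le11\lambda^8\ell$. Choosing separately the parts of $\Delta$ outside and inside $T_q(I)$ gives
$$|\mathcal D_\ell|\le N^{\ell/\lambda}(11e\lambda^8)^\ell\le\lambda^{9\ell}.$$

*The correct set.* Fix $t\le q$ and a candidate $J$, with $\Delta=I\setminus J$ of size $\ell>Ld$. Condition on $z_t$ and on all variables of the earlier groups. This fixes $T_{t-1}(I)$ and $T_{t-1}(J)$. Dropping the group index, we have
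$$\hat z^I-z_I=\sqrt\kappa F_I^+h,\qquad \hat z^J-z_J=F_J^+(F_\Delta z_\Delta+\sqrt\kappa h). \tag{7}$$
For $j\in I\cap J$, let $D_j=\hat z^I(j)-\hat z^J(j)$, which is almost surely non-zero, and let $\rho_j=\hat z^I(j)/D_j$.

By (7), negating column $j$ of $F$ negates $D_j$ and leaves the other $D_i$ unchanged. So, given their moduli, the $D_j$ have independent fair signs. Let $T$ be either $I\cap T_{t-1}(J)$ or $J\cap T_{t-1}(I)$. Since $\varphi$ is odd and bounded by one, Hoeffding's inequality gives
$$\Big|\sum_{j\in T}\varphi(z(j)/D_j)\Big|\le b_t/2$$
for both choices of $T$, except with probability $4e^{-\ell\lambda^2/8}$.

Under (6), $\hat z^I(j)/z(j)\in[1-\delta,1+\delta]$. Multiplying the argument of $\varphi$ by such a factor changes its value by at most $\delta$. Since $K\delta\le b_t/2$, we obtain
$$\Big|\sum_{j\in T}\varphi(\rho_j)\Big|\le b_t. \tag{8}$$
The first choice of $T$ gives $G_t(I,J)\le b_t$.

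*Wrong sets.* Now take $T=J\cap T_{t-1}(I)$. The function $\varphi$ is non-decreasing, with slope $\lambda^{-2}$ on $[-\lambda^2,\lambda^2]$. Therefore (8) gives
$$G_t(J,I)=\sum_{j\in T}\varphi(1-\rho_j)\ge-b_t+\lambda^{-2}\,\#\{j\in T:|\rho_j|\le\lambda^2-1\}. \tag{9}$$
We show that $J$ is screened out if more than $\ell/\lambda^2$ elements of $\Delta$ lie in $T_{t-1}(I)\setminus T_t(I)$. We may assume $k_t<k_{t-1}$. Then $k_t\ge\lambda^3b_t$ and $k_t\ge\lambda^8\ell$.

Let $T'$ consist of the $k_t$ indices of $T_{t-1}(I)$ with the smallest $|z(j)|$, and let $\tau$ be the largest of these moduli. Both are fixed by the conditioning. By (7) and (F1), $\hat z^J-z_J$ has the law of
$$(\|z_\Delta\|^2+\kappa)^{1/2}\,\xi/\chi_{d+1}.$$
Since $d+1\le\ell$, (F3) gives $\chi_{d+1}^2\le14\ell\lambda$ except with probability $N^{-4\ell}$. Also $|T'\cap J|\ge k_t-\ell$ and $\Pr\{|\xi_j|\ge1/2\}>0.6$. So, outside a further event of probability $e^{-ck_t}$ with an absolute $c>0$, at least $k_t/2$ indices $j\in T'\cap J$ satisfy
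$$|\hat z^J(j)-z(j)|\ge\frac{\|z_\Delta\|}{8\sqrt{\ell\lambda}}. \tag{10}$$

Under (6), every $i\in T_{t-1}(I)\setminus T_t(I)$ has $|z(i)|\ge\tau(1-\delta)/(1+\delta)\ge\tau/2$. If more than $\ell/\lambda^2$ such indices belong to $\Delta$, then $\|z_\Delta\|\ge\tau\sqrt\ell/(2\lambda)$. The indices in (10) then satisfy
$$|D_j|\ge\frac{\tau}{16\lambda^{3/2}}-\delta\tau,\qquad\text{so}\qquad|\rho_j|\le18\lambda^{3/2}\le\lambda^2-1 .$$
Now (9) gives $G_t(J,I)\ge-b_t+\lambda b_t/2>b_t$, as claimed.

There are at most $N^{2\ell}$ sets $J$ for each $\ell$. The exceptional probabilities, summed over $J$, $\ell$ and $t$, are therefore $o(1)$. Outside these events and under (6), $I$ survives and every survivor has $|\Delta\setminus T_q(I)|\le q\ell/\lambda^2\le\ell/\lambda$. ∎

**Lemma 4:** With probability $1-o(1)$, the set $I$ beats every other survivor.

*Proof:* Let $J\ne I$, $\Delta=I\setminus J$ and $U_g=QF_{g,\Delta}$. Put $H=U_gP_{g,\Delta\Delta}U_g^T$ and $\mu=\|H\|$. Since $\sigma_{\min}(U_g)\ge\sigma_{\min}(F_{g,I})$, (6) gives $\mu\ge\gamma\Lambda^{-3}\ge\Lambda^{-4}$. By Lemma 1,
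$$\|Q\hat\Sigma_gQ^T-\mathrm{Id}-H\|\le\zeta(1+\mu)\le\mu/2 .$$
Hence (F4) gives $\Theta_g(I,J)\le2\zeta(1+1/\mu)\le\theta$, simultaneously for all $J$ and $g$.

Now let $a>0$ and $\ell>Ld$. For fixed $\Delta$, the sum
$$Y_\Delta=\sum_{g>q}\|U_gz_{g,\Delta}\|^2/\|z_{g,\Delta}\|^2$$
is chi-square with at least $(L-q)\ell$ degrees of freedom, and it is independent of $\mathcal D_\ell$. By (F3), $Y_\Delta\ge(a+1)\ell$ except with probability $\lambda^{-10\ell}$. This inequality therefore holds for all $\ell$ and all $\Delta\in\mathcal D_\ell$, except with probability $\sum_{\ell\ge1}\lambda^{-\ell}=o(1)$.

The vector in Definition 2 is $v=z_{g,\Delta}+\sqrt\kappa U_g^+Qh_g$. Under (6),
$$\|U_gv\|\ge\|U_gz_{g,\Delta}\|-\delta\|z_{g,\Delta}\|,\qquad\|v\|\le(1+\delta)\|z_{g,\Delta}\|.$$
The triangle inequality gives
$$\Big(\sum_{g>q}Z_g(I,J)\Big)^{1/2}\ge\frac{\sqrt{(a+1)\ell}-\delta\sqrt L}{1+\delta}\ge\sqrt{a\ell},$$
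where the last step uses $a+1\le L$ and $\delta\le1/(4L)$. By Lemma 3, this covers every survivor for which a gain test is required. ∎

**Lemma 5:** With probability $1-o(1)$, no survivor $J\ne I$ beats $I$.

*Proof:* Condition on $(F_{g,I},W_g,z_g,h_g)_{g\le L}$. This fixes the families $\mathcal D_\ell$. For each pair $(J,I)$, it also fixes the objects $Q$, $e$ and $Qy_g$ in Definition 2. The matrices $QF_{g,J\setminus I}$, $g\le L$, remain independent and standard Gaussian.

By (F2), $J$ passes all its angle tests with probability at most $(3\theta\sqrt N)^{Ld}$. If $a\le0$, then $a_0\le-2$, so $\binom NK\le(eN/K)^K\le e^{\Phi(a_0)/2}$. A union bound finishes this case.

Let $a>0$. For each $\ell\le Ld$, the union bound over $J$ is at most
$$N^{2\ell}(3\theta\sqrt N)^{Ld}\le3\Lambda^{-5/2}.$$
For $\ell>Ld$, (F1) shows that the gains $Z_g(J,I)$ are independent $\chi_{d+1}^2$ variables, independent of the angles. Chernoff's bound with parameter $(1-1/L)/2$ gives
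$$\Pr\Big\{\sum_{g>q}Z_g(J,I)\ge a\ell\Big\}\le L^{Ld}e^{-(a-1)\ell/2}.$$
By Lemma 3 we need only count sets with $I\setminus J\in\mathcal D_\ell$. Their total contribution is at most
$$\lambda^{9\ell}\Big(\frac{eN}\ell\Big)^\ell e^{-(a-1)\ell/2}(3\theta L\sqrt N)^{Ld}\le e^{\Phi(a_0)/2}(3\theta L\sqrt N)^{Ld}\le3\Lambda^{-4}.$$
Summing over $\ell\le K$ gives $o(1)$. ∎

Lemmas 2–5 together prove the following guarantee.

**Proposition 1:** If $K<M\le N$ and (4) holds, the decoder of Definition 4 fails with probability $o(1)$, uniformly over signals satisfying (2).

Our converse bounds rest on one reduction.

**Proposition 2:** Let $M\ge K$ and $1\le\ell\le K$, and let $z_1,\dots,z_L$ be i.i.d. random vectors in $\mathbb R^\ell$. Let $J$ be a uniform $\ell$-subset of $\{1,\dots,N-K+\ell\}$. Consider estimating $J$ from standard Gaussian $(\ell+d)\times(N-K+\ell)$ matrices $E_g$ and the vectors
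$$u_g=\sqrt n\,E_{g,J}z_g+w_g,\qquad w_g\sim\mathcal N(0,\mathrm{Id}),\quad g\le L, \tag{11}$$
where $J$ and all the $E_g,z_g,w_g$ are independent. Then $p^*$ is at least the Bayes error of this problem minus $\Pr\{\min_{g,i}z_g(i)^2<\gamma\}$.

*Proof:* Let $A$ consist of the last $K-\ell$ indices. Give all sensors in group $g$ the same signal, equal to $z_g$ on $J$ and to an independent $\mathcal N(0,t^2\mathrm{Id})$ vector on $A$. The group means are then sufficient.

Multiply each mean by $\sqrt n$ and split it into its components orthogonal and parallel to $\operatorname{span}F_{g,A}$. The orthogonal component has the form (11), with $E_g$ the projection of the other columns. In the basis $F_{g,A}$, the parallel component is an independent $\mathcal N(0,nt^2\mathrm{Id})$ vector plus a shift that does not depend on $t$. Deleting the shift changes the joint law by a total variation distance that vanishes as $t\to\infty$.

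After this deletion, the parallel components and the remaining parts of the matrices are independent of $(J,(E_g,u_g)_g)$. Finally, the entries on $A$ satisfy (2) with probability tending to one. ∎

## IV. MAIN RESULTS

The first theorem fixes the dimensions and lets the number of sensors grow. The second describes the required number of sensors in high dimension.

**Theorem 1:** Fix $1\le K<N$, $M$ and $\gamma>0$.

(a) Let $M>K$, and let the standard Gaussian matrices $F_1,\dots,F_S$ have any joint law. The failure probability of the least-squares decoder tends to zero as $S\to\infty$, uniformly over that law and over signals satisfying (2).

(b) Let $M>K$ and fix $L$. There are $c,C>0$, depending only on $N,K,M,L,\gamma$, such that the $L$-matrix system satisfies, for every $S=Ln$,
$$c\,S^{-L(M-K)/2}\le p^*\le C\,S^{-L(M-K)/2}.$$

(c) If $M\le K$, then $p^*\ge1/2$ for every $L$ and $n$.

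*Proof of (a):* The decoder minimizes $\sum_s\operatorname{dist}(r_s,\operatorname{span}F_{s,J})^2$ over candidates $J$. Given the matrices, this sum is $\chi_{Sd}^2$ for $J=I$. For $J\ne I$ it is non-central $\chi_{Sd}^2$ with non-centrality $\mu\ge\gamma\sum_s\omega_s$, where each $\omega_s$ is marginally $\chi_d^2$.

By Chebyshev's inequality, $J$ is preferred to $I$ with conditional probability at most $8(Sd+\mu)/\mu^2$. By Markov's inequality, at least half of the $\omega_s$ exceed $S^{-1/4}$, except with probability $2S^{-1/8}$. In that case $\mu\ge\gamma S^{3/4}/2$. A union bound over $J$ proves (a).

*Proof of (b), upper bound:* We may assume that $n$ is large. Let $\mathcal P_J$ be the set of positive semidefinite matrices supported on $J\times J$ whose diagonal entries there are at least $\gamma$. Let $f(J)$ be the infimum of those $t>0$ for which every group $g$ admits $\Sigma_g'=\mathrm{Id}+F_gP_g'F_g^T$ with $P_g'\in\mathcal P_J$ and
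$$(1-t)\Sigma_g'\preceq\hat\Sigma_g\preceq(1+t)\Sigma_g'.$$
Decode by minimizing $f$. Lemma 1 gives $f(I)\le\zeta$. If $\zeta\le1/6$ and $J\ne I$ is chosen, then $t=2\zeta$ is feasible for $J$. With $\eta=6\zeta\le1$, it follows that for every $g$,
$$-\eta\Sigma_g\preceq\Sigma_g'-\Sigma_g\preceq\eta\Sigma_g\quad\text{for some }P_g'\in\mathcal P_J. \tag{12}$$

Condition on the noise, which fixes $\eta$. We claim that (12) has probability at most $C\eta^d$ for one group. Take $Q$ as in Definition 2 and put $\Delta=I\setminus J$. The matrices $U=QF_{g,\Delta}$ and $V=QF_{g,J\setminus I}$ are independent and standard Gaussian. Let $(\mu,e)$ be the top eigenpair of $H=UP_{g,\Delta\Delta}U^T$.

The matrix $H'=Q\Sigma_g'Q^T-\mathrm{Id}$ has range in $\operatorname{span}V$, and (12) gives $\|H'-H\|\le\eta(1+\mu)$. By (F4) and the definition of $\mathcal P_J$,
$$\operatorname{dist}(e,\operatorname{span}V)\le\eta(1+1/\mu),\qquad\gamma\,\sigma_{\min}(V)^2\le\|H'\|\le3\max(\mu,\eta).$$
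Given $U$, the conditions on $\operatorname{span}V$ and on $\sigma_{\min}(V)$ are independent by (F1). By (F2), their joint probability is at most
$$C\min\{1,\eta(1+1/\mu)\}^d\,\min\{1,\max(\mu,\eta)\}^{(d+1)/2}\le C'\eta^d\big(1+\mu^{-(d-1)/2}\big).$$
The last inequality is checked separately for $\mu<\eta$, for $\eta\le\mu\le1$ and for $\mu>1$. The variable $\mu$ stochastically dominates $\gamma\chi_{d+1}^2$, so the last factor has bounded expectation. This proves the claim.

The groups are independent. The failure probability is therefore at most $C\,\mathbb E\min(\zeta,1)^{Ld}$, which is $O(n^{-Ld/2})$ by Lemma 1.

*Proof of (b), lower bound:* Use Proposition 2 with $\ell=1$ and $z_g$ uniform on $[\sqrt\gamma,3\sqrt\gamma]$. Let $v_1,v_2\in\mathbb R^{d+1}$ be the first two columns of $E_g$. With probability at least $cn^{-d/2}$, both have norm in $[1,2]$ and their unit directions are within distance $(\gamma n)^{-1/2}$.

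On this event, $\|v_1\|z_g$ and $\|v_2\|z_g$ both have density at least $1/(4\sqrt\gamma)$ on $[2\sqrt\gamma,3\sqrt\gamma]$. For a common value in this interval, the two means in (11) differ by at most $3$. So the densities $p_1,p_2$ of $u_g$ under $J=\{1\}$ and $J=\{2\}$ satisfy $\int\min(p_1,p_2)\ge c'$ for an absolute $c'>0$.

The overlap of product densities is at least the product of the overlaps. The Bayes error is thus at least $(cc'n^{-d/2})^L/(N-K+1)$.

*Proof of (c):* Rows can be discarded, so it suffices to treat $M=K$. Use Proposition 2 with $\ell=1$, so that $u_g$ is a scalar. Give $z_g$ a fair sign, and let $\ln(|z_g|/\sqrt\gamma)$ be uniform on $[0,t]$. As $t\to\infty$, multiplication by a fixed non-zero number changes the law of $z_g$ by a vanishing total variation distance. The Bayes error therefore tends to $1-1/(N-K+1)\ge1/2$. ∎

Part (a) gives the conclusion of [1, Theorem 1] and [2, Theorem 3] without independence of the matrices. Together with (c), it shows that identical matrices need exactly $K+1$ per-sensor measurements under the criterion of [1]. The noiseless count $K+1$ is classical [6].

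Part (b) shows what sharing costs. With independent matrices the failure probability decays exponentially in $S$ [2]. With a fixed number of matrices, no decoder does better than a power of $S$ in the worst case.

Other signal models behave differently. If the signals may be chosen after a common matrix is seen, rank-one ensembles need $2K$ measurements [7]. If the sources are independent Gaussians, one matrix can give exponential decay [3], even with $M<K$ [9].

**Theorem 2:** For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge C$, $K\le N/2$, $K<M\le N$, $L\ge1$ and $\gamma>0$. Put $\psi=\sqrt{L\ln\ln N}+\ln\ln N$. Then
$$\frac{\Phi(L+C)}{L(M-K)}-C\ln\Lambda\ \le\ \ln S^*(\varepsilon)\ \le\ \frac{\Phi(L-C\psi)}{L(M-K)}+C\ln\Lambda. \tag{13}$$

*Proof:* The upper bound follows from Proposition 1, because $a_0\ge L-C\psi$.

For the lower bound, suppose that $p^*\le\varepsilon$. Fix $1\le\ell\le K$ and put
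$$m=\ell+d,\qquad\varepsilon'=(1-\varepsilon)/4,\qquad\beta=n\gamma(LN/\varepsilon')^2 .$$
Apply Proposition 2 with $z_g\sim\mathcal N(0,(\beta/n)\mathrm{Id})$. The probability of an entry violating (2) is at most $\varepsilon'$. So $J$ can be recovered from (11) with probability at least $3\varepsilon'$.

Write $U_g=E_{g,J}$ and $\Omega_g=\mathrm{Id}+\beta U_gU_g^T$. Given $J$ and the matrices, $u_g\sim\mathcal N(0,\Omega_g)$. Let $\iota$ be the log-likelihood ratio of this law against the reference law under which the $u_g$ are i.i.d. $\mathcal N(0,(1+\beta\ell)\mathrm{Id})$. Then
$$2\iota=\sum_g\Big[m\ln(1+\beta\ell)-\ln\det\Omega_g+\frac{\|u_g\|^2}{1+\beta\ell}-u_g^T\Omega_g^{-1}u_g\Big].$$
Adding the columns of $U_g$ one at a time gives $\det\Omega_g\ge\prod_{i=1}^\ell(1+\beta\omega_{g,i})$. Here the $\omega_{g,i}\sim\chi_{d+i}^2$ are the independent squared Gram–Schmidt lengths. Hence $2\iota\le Ld\ln(1+\beta\ell)+Y_1+Y_2-Y_3$, where
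$$Y_1=\sum_{g,i}\ln\frac{1+\beta\ell}{1+\beta\omega_{g,i}},\qquad Y_2=\sum_g\frac{\|u_g\|^2}{1+\beta\ell},\qquad Y_3=\sum_gu_g^T\Omega_g^{-1}u_g\sim\chi_{Lm}^2 .$$

For $j\ge2$, the digamma formulas for the moments of $\ln\chi_j^2$ give $\mathbb E\ln\chi_j^2\ge\ln(j-1)$ and $\operatorname{Var}\ln\chi_j^2\le2$. The function $t\mapsto\ln(1+\beta e^t)$ is increasing, convex and 1-Lipschitz. Thus
$$\mathbb EY_1\le L\sum_{i=1}^\ell\ln\frac{1+\beta\ell}{1+\beta i}\le L\ln\frac{\ell^\ell}{\ell!}\le L\ell,\qquad\operatorname{Var}Y_1\le2L\ell .$$
Conditioning on $z_g$ shows that each term of $Y_2$ is a $\chi_m^2$ variable times an independent factor $(1+\beta\chi_\ell^2)/(1+\beta\ell)$. This factor has mean one and variance at most $2/\ell$. So $\mathbb EY_2=Lm$ and $\operatorname{Var}Y_2\le8Lm^2/\ell$.

It follows that $Y_1+Y_2-Y_3$ has mean at most $L\ell$ and standard deviation $O(\ell+Ld)$. By Chebyshev's inequality, $\Pr\{\iota>t\}\le\varepsilon'$ for
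$$2t=Ld\ln(1+\beta\ell)+L\ell+C_1(\ell+Ld),$$
where $C_1$ depends only on $\varepsilon$.

A change of measure on $\{\iota\le t\}$, as in information-spectrum converses [15], bounds the success probability by
$$\varepsilon'+e^t\Big/\binom{N-K+\ell}{\ell}.$$
This must be at least $3\varepsilon'$, and the binomial coefficient is at least $(N/2\ell)^\ell$. Therefore
$$Ld\ln(1+\beta\ell)\ge\ell\Big(2\ln\frac N\ell-L-C_2\Big)-C_2Ld$$
for some $C_2=C_2(\varepsilon)$. Finally, $\ln(1+\beta\ell)\le\ln n+O(\ln\Lambda)$. Maximizing over $\ell$ proves the lower bound, the case $\ell=0$ being trivial. ∎

**Corollary 1:** Fix $\varepsilon,\alpha\in(0,1)$ and $\gamma>0$. Let $N\to\infty$ with $K=\lfloor N^\alpha\rfloor$, $M=K+1$ and $L/\ln N\to c\in[0,\infty)$.

(a) If $c>2$, then $S^*(\varepsilon)\le N^{O(1)}$.

(b) If $c<2$, then $S^*(\varepsilon)=\exp\big(N^{\min(\alpha,\,1-c/2)+o(1)}\big)$.

(c) If $c<2(1-\alpha)$, then, more precisely,
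$$\ln S^*(\varepsilon)=(1+o(1))\,K\Big(\frac{2\ln(N/K)}L-1\Big).$$

*Proof:* Both arguments of $\Phi$ in (13) have the form $b=L+o(\ln N)$, and $\ln\Lambda=O(\ln N)$. If $c>2$, then eventually $\Phi(b)=0$, which gives (a).

The function $\ell(2\ln(N/\ell)-b)$ increases up to $\ell_0=Ne^{-b/2-1}$, where it takes its maximum $2\ell_0$. If $c<2$, evaluation at $\min(K,\lfloor\ell_0\rfloor)$ shows that $\Phi(b)=N^{\min(\alpha,1-c/2)+o(1)}$. This gives (b). In case (c), eventually $\ell_0>K$, so $\Phi(b)=K(2\ln(N/K)-b)$. ∎

For one shared matrix, with the same $K$ and $\gamma$ and any $K<M\le N$, Theorem 2 gives
$$\ln S^*(\varepsilon)=(2+o(1))\frac{K\ln(N/K)}{M-K}+O(\ln N).$$
So with one matrix, polynomially many sensors suffice exactly when $M-K=\Omega(K)$.

At $M=K+1$ and fixed signal-to-noise ratio, the guarantee in [2, Corollary 3] uses on the order of $K\ln(N/K)$ independent matrices. Ramesh, Murthy and Tyagi [5] use $O((x_{\max}/x_{\min})^4\ln N)$ when $M\ge2\ln(N/\varepsilon)$, which requires a bound on the dynamic range. Corollary 1 needs no such bound, and it identifies the sharp constant $2$. Those works use one sensor per matrix. Since (13) leaves a polynomial factor in $S^*$ undetermined, we do not improve their sensor counts in that setting.

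The closest earlier result is that of Reeves and Gastpar [4]. They study approximate recovery of Gaussian signals at linear sparsity, with a fixed number of independent matrices. Their high-SNR converse [4, Theorem 4(b)] holds under a condition that is the analogue of $\Phi(L)>0$. Our lower bound adapts their idea of isolating the smallest coefficients and comparing entropies. Their nearest-subspace achievability bound has no counterpart of the term $-L\ell$ in $\Phi(L)$. The gain test and the screening step attain this term, up to the correction $\psi$, for exact recovery and for every ensemble satisfying (2).

Heckel and Bölcskei [10] also showed that different matrices can help. Jin and Rao [8] found sharp conditions for a common matrix when the sparsity and the number of signals are fixed.

## V. CONCLUSIONS AND FUTURE WORKS

For signals fixed independently of the Gaussian sensing matrices, $K+1$ per-sensor measurements suffice however the matrices are shared. The number $L$ of independent matrices determines the cost in sensors. With fixed dimensions and $M>K$, the minimax failure probability has order $S^{-L(M-K)/2}$. With $M=K+1$, $K=\lfloor N^\alpha\rfloor$ and fixed signal-to-noise ratio, the required number of sensors changes from stretched exponential to polynomial at $L\sim2\ln N$.

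Several questions remain. Our decoders search over all supports, and we do not know whether a polynomial-time decoder attains the threshold. The exponent in (4) is not optimized, and the proof requires very large $N$. Finally, the converse bounds use an unrestricted dynamic range, so the threshold for signals of comparable amplitudes may be different.
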